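# Gradients of Mutual Information for Vector Count Data without Regularity Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the gradient of mutual information for the vector Poisson model $Y\sim\mathrm{Pois}(\Phi X+\lambda)$. Wang et al. expressed this gradient through conditional means, assuming that differentiation and integration may be interchanged. We prove an integrated form of their formula for every input distribution. It holds between any two designs $(\Phi,\lambda)$ at which $I(X;Y)$ is finite, with the expectation summed in the Cesàro sense over the total count. No moment is assumed, the error bound has no explicit dependence on dimension, and the result covers inputs whose mutual information is nowhere differentiable. For a finite class label, the identity holds for every mixture model, between matrices with the same zero columns.

We also determine which laws of $X_j$ guarantee the pointwise formula for the entry $\Phi_{ij}$, whatever the other coordinates are, at designs with finite mutual information. The necessary and sufficient condition is integrability at infinity of $\sqrt{x\log x}$ at a positive entry, and of $x\log\log x$ at a zero entry with dark current. At a zero entry without dark current it is $x\log x$; there the formula needs an extra term and may equal $-\infty$.

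## 1 Introduction

Derivatives of mutual information can often be written in terms of conditional mean estimates. This was shown for the scalar Gaussian channel in [3], for the vector Gaussian channel in [4], and for the scalar Poisson channel in [6, 7]. Wang, Carlson, Rodrigues, Wilcox, Calderbank and Carin [1] treated the vector Poisson channel, for signal recovery and for classification, and used the gradients to design compressive measurements.

For the scalar Gaussian channel the range of validity is understood: Wu and Verdú [5] showed that finite mutual information suffices. The Poisson results assume more. The scalar and continuous-time formulas are proved under an $X\log X$ moment [6, 8, 9]. The vector formulas [1, 2] take the interchange of derivatives and integrals as a hypothesis. Later extensions, to Lévy channels [9], semimartingale channels [10] and Poissonized discrete channels [11], keep integrability or finite-alphabet assumptions. They concern the overall intensity and not the measurement matrix.

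In this paper we remove the regularity conditions of [1]. They cannot simply be deleted from the statement, since we construct an input of finite entropy whose mutual information is nowhere differentiable. What does hold for every input is an integrated identity between any two designs with finite mutual information (Theorem 1). Theorem 2 is its counterpart for classification.

We then derive the pointwise formula from this identity. Theorems 3 and 4 give the exact conditions on the law of one input coordinate. These conditions change at zero entries of $\Phi$, which occur in binary masks. Theorem 5 shows that finite mutual information is enough when $\Phi$ is positive and one-to-one on the signal subspace. To our knowledge this last statement is new even for the scalar channel.

## 2 Mutual Information for Designed Count Measurements

### 2.1 Motivation

A design is a pair $\theta=(\Phi,\lambda)\in\mathbb R_+^{m\times n}\times\mathbb R_+^m$. Given the input $X\in\mathbb R_+^n$, the counts $Y_i$ are independent and Poisson with rates
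$$R_i=(\Phi X)_i+\lambda_i .$$
For signal recovery one maximizes $I(\theta)=I(X;Y)$. When $X$ is drawn from a mixture with label $C\in\{1,\dots,L\}$, one may instead maximize $I_C(\theta)=I(C;Y)$.

Gradient methods for these problems need a formula that is valid for the prior in use and at the designs that are visited. The prior may have heavy tails, and the final design usually has zero entries.

### 2.2 Existing results for Poisson measurements

Set $X_0\equiv1$ and $\Phi_{i0}=\lambda_i$, so that the dark current is column $0$ of the design. Let $\hat R_i=\mathbb E[R_i|Y]$. Theorem 1 of [1] states that
$$\frac{\partial I}{\partial\Phi_{ij}}=\mathbb E[X_j\log R_i]-\mathbb E\big[\mathbb E[X_j|Y]\log\hat R_i\big].\tag{1}$$
Theorem 2 of [1] gives the analogous formula for $I_C$. Both assume four interchange conditions and a further integrability condition.

### 2.3 Conditional-mean estimation

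Write $\pi_r(y)=\prod_i e^{-r_i}r_i^{y_i}/y_i!$ and $p(y)=\mathbb E\,\pi_R(y)$, and let $e_i$ be the $i$th unit vector. Robbins' identity [12] reads
$$\hat R_i(y)=(y_i+1)\,p(y+e_i)/p(y).\tag{2}$$
It also holds conditionally on $C$ or on $X$. In particular, $\hat R_i$ is finite even when $X$ has no mean. We may therefore combine the two terms of (1) before taking expectations, and define
$$G_{ij}=X_j\log(R_i/\hat R_i),$$
with $G_{ij}=0$ when $X_j=0$. The right side of (1) equals $\mathbb E\,G_{ij}$ whenever its two terms converge absolutely.

## 3 Vector Poisson Data with Arbitrary Inputs

### 3.1 Model

Write $|y|=\sum_iy_i$, and let $N=|Y|$ be the total count. For an integer $M\ge1$, define
$$\Gamma^M_{ij}(\theta)=\mathbb E\big[(1-N/M)_+\,G_{ij}\big].\tag{3}$$
This is the Cesàro mean of the series $\sum_k\mathbb E[G_{ij};N=k]$. If $\Phi_{ij}>0$, then $X_j\le R_i/\Phi_{ij}$, and (3) converges absolutely for every input.

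For two designs put $\theta^t=(1-t)\theta^0+t\theta^1$, and write
$$\langle\Gamma,\theta^1-\theta^0\rangle=\sum_{i,j}\Gamma_{ij}\,(\Phi^1_{ij}-\Phi^0_{ij}).$$
The sum runs over the entries that change, all of which are positive for $0<t<1$. Integrals over $(0,1)$ are understood as improper integrals. Logarithms are natural. The proofs appear in the Supplementary Material.

### 3.2 Gradient of Mutual Information for Signal Recovery

**Theorem 1.** *Let $X$ have any distribution on $\mathbb R_+^n$, and let $\theta^0,\theta^1$ be any designs with $I(\theta^0),I(\theta^1)<\infty$. Then $I$ is finite on the segment between them, and*
$$I(\theta^1)-I(\theta^0)=\lim_{M\to\infty}\int_0^1\big\langle\Gamma^M(\theta^t),\theta^1-\theta^0\big\rangle\,dt.\tag{4}$$
*Let $Y^0,Y^1$ be conditionally independent outputs of the two designs, and let $\mathcal D=D(P_{X|Y^0,Y^1}\|P_X)$. Then $\mathbb E\mathcal D\le I(\theta^0)+I(\theta^1)$, and the error at level $M$ is at most*
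$$20\,\mathbb E\Big[\min\Big(1,\frac{|Y^0|+|Y^1|}{M}\Big)(1+\mathcal D)\Big].\tag{5}$$

The only hypothesis is that the two quantities on the left of (4) are finite. If $\langle G,\theta^1-\theta^0\rangle$ is integrable over $(X,Y,t)$, dominated convergence removes the Cesàro weight, and (4) becomes the integral of (1). The next result shows that the limit cannot be moved inside the integral in general.

**Proposition 1.** *There is a discrete $X\in\mathbb R_+^2$ of finite entropy such that, for $Y\sim\mathrm{Pois}(X_1+tX_2)$, the function $t\mapsto I(X;Y)$ is differentiable at no point of $(0,1)$.*

### 3.3 Gradient of Mutual Information for Classification

Let $G^C_{ij}=X_j\log\big(\mathbb E[R_i|Y,C]/\hat R_i\big)$, and define $\Gamma^{C,M}$ by (3) with $G^C$ in place of $G$.

**Theorem 2.** *Let $C$ take finitely many values, and let the class-conditional laws of $X$ be arbitrary. If the matrices $\Phi^0,\Phi^1\in\mathbb R_+^{m\times n}$ have the same zero columns (for example, none), then*
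$$I_C(\theta^1)-I_C(\theta^0)=\lim_{M\to\infty}\int_0^1\big\langle\Gamma^{C,M}(\theta^t),\theta^1-\theta^0\big\rangle\,dt .$$

Here $I(X;Y)$ may be infinite. Since $I_C$ is continuous in $\theta$, any other pair of designs is covered by shortening the segment and passing to the limit.

### 3.4 Pointwise gradients

Each entry $(i,j)$ of a design, with $0\le j\le n$, has one of three types.

| Type | Entry | Growth function $\psi(x)$ |
|---|---|---|
| (a) | $\Phi_{ij}>0$ | $\sqrt{x\log(e+x)}$ |
| (b) | $\Phi_{ij}=0$, $\lambda_i>0$ | $x\log\log(e^e+x)$ |
| (c) | $\Phi_{ij}=0$, $\lambda_i=0$ | $x\log(e+x)$ |

Derivatives at a zero entry are taken from the right.

**Theorem 3.** *Suppose that $I(\theta)<\infty$ and $\mathbb E\psi(X_j)<\infty$. Nothing is assumed about the other coordinates of $X$.*

*For types (a) and (b), $G_{ij}$ is integrable, $I$ is continuously differentiable in $\Phi_{ij}$, and*
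$$\partial I/\partial\Phi_{ij}=\mathbb E\,G_{ij}.$$
*For these two types $\partial I_C/\partial\Phi_{ij}=\mathbb E\,G^C_{ij}$ as well, even if $I(\theta)=\infty$.*

*For type (c), the derivative exists in $[-\infty,\infty)$ and*
$$\frac{\partial I}{\partial\Phi_{ij}}=\mathbb E\Big[X_j\log\frac{R_i}{\hat R_i};\ \hat R_i>0\Big]+\mathbb E\Big[X_j\log\frac{X_j}{\mathbb E[X_j|Y]};\ \hat R_i=0\Big].\tag{6}$$

Since $X_0=1$, the derivative with respect to the dark current needs no moment condition. The second term of (6) comes from outputs after which detector $i$ is known to have rate zero. On such outputs the terms of (1) are undefined.

No weaker condition on the law of $X_j$ suffices, for any of the three types.

**Theorem 4.** *Fix a type, and let $\nu$ be any law on $\mathbb R_+$ with $\int\psi\,d\nu=\infty$. There are an input $(X_1,X_2)$ with $X_1\sim\nu$ and a one-row design whose entry $(1,1)$ has that type, such that $I(\theta)<\infty$ and the right derivative of $I$ in $\Phi_{11}$ is $+\infty$.*

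A double logarithm also governs the low-power capacity of the Poisson channel with dark current [13], although we do not use that result.

Moment conditions can be dropped when the noiseless measurement determines the signal.

**Theorem 5.** *Suppose that $\Phi$ has positive entries and is one-to-one on a linear subspace that contains $X$ almost surely. If $I(\theta)<\infty$, then $I$ is finite and continuously differentiable in $\Phi$ near $\theta$, and*
$$\partial I/\partial\Phi_{ij}=\sum_yp(y)\,\mathbb E[G_{ij}|Y=y].$$
*The series converges absolutely.*

### 3.5 Relationship to known scalar results

Taking $m=n=1$ in Theorems 3 and 5 gives the following.

**Corollary 1.** *Let $Y\sim\mathrm{Pois}(\phi X+\lambda)$ with $\phi>0$, and suppose that $I(X;Y)<\infty$. Then*
$$\frac{\partial I}{\partial\phi}=\mathbb E\Big[\mathbb E\Big[X\log\frac{R}{\hat R}\,\Big|\,Y\Big]\Big],\qquad\text{and, for }\lambda>0,\qquad\frac{\partial I}{\partial\lambda}=\mathbb E\log\frac R{\hat R}.$$

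This replaces the $X\log X$ condition of the scalar Poisson results by finiteness of the mutual information, as [5] does for Gaussian noise.

## 4 Applications

### 4.1 Topic models

In the topic model of [1], $X=\Psi S$ with $T$ topics, and a logistic link keeps the entries of $\Phi$ positive during optimization. If $\Phi\Psi$ has rank $T$, Theorem 5 justifies the gradient for every prior on $S$ with finite mutual information. Without the rank condition, Theorem 3(a) applies once $\mathbb E\psi(X_j)<\infty$. This allows word rates with infinite mean.

### 4.2 Binary masks

The designs in [1] are finally rounded to binary matrices. Provided both designs have finite mutual information, Theorem 1 expresses the exact effect of this rounding. Theorem 3 gives the first-order effect of opening a closed entry of the mask. Formula (6) applies, in particular, to a row that is entirely closed and has no dark current, so it also gives the first-order value of adding a detector.

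## 5 Conclusions

The conditional-mean formula of [1] determines all differences of finite mutual information in the vector Poisson model, for every input, once it is summed over the total count and integrated. Its pointwise validity is a separate question. For conditions on a single coordinate, the answer depends on whether the entry is zero and whether dark current is present.

---

# Supplementary Material

The letter $K$ denotes finite constants that may change from line to line. We use the Poisson loss of [7],
$$\ell(a,b)=a\log(a/b)-a+b=D(\pi_a\|\pi_b).$$
It satisfies $(\sqrt a-\sqrt b)^2\le\ell(a,b)\le(a-b)^2/b$, and its conditional expectation is minimized in $b$ by the conditional mean.

## A Proof of Theorem 1

Let $R^t$ be the rate vector at $\theta^t$, and put $V=R^1-R^0$ and $S_t=|R^t|$. Let $U$ stand for either $X$ or $C$, and define
$$p_t(y|U)=\mathbb E[\pi_{R^t}(y)|U],\qquad\iota_t(U,y)=\log\frac{p_t(y|U)}{p_t(y)} .$$
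We write $\mathbb E_t$ and $\mathbb P_t$ for the law under $\theta^t$. Summing over the outputs with $p_t(y|U)<e^{-v}p_t(y)$ gives
$$\mathbb P_t\big(\iota_t(U,Y)<-v\,\big|\,U\big)\le e^{-v}.\tag{7}$$

Put $\chi(0)=1$ and $\chi(k+1)=(1-k/M)_+$, and define the truncated information
$$I_M(t)=\mathbb E_t[\chi(N)\,\iota_t(U,Y)].$$
Let $g_M(t)$ be the integrand in Theorem 1 if $U=X$, and the integrand in Theorem 2 if $U=C$.

The following lemma uses the forward-difference calculation of [6, 1]. The truncation makes that calculation valid for all inputs, at the price of a boundary term $F_M$.

**Lemma 1.** *For every input, $I_M$ is continuous on $[0,1]$ and continuously differentiable on $(0,1)$. Moreover, $I_M'=g_M-F_M$, where*
$$F_M(t)=\frac1M\,\mathbb E_t\big[(S_1-S_0)\,\iota_t(U,Y);\ 1\le N\le M\big].$$

*Proof.* The function $I_M$ is a finite linear combination of the terms
$$\mathbb E[p_t(y|U)\log p_t(y|U)]-p_t(y)\log p_t(y).\tag{8}$$
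Each is continuous on $[0,1]$ by bounded convergence.

We have
$$\partial_t\pi_{R^t}(y)=\sum_iV_i\big(\pi_{R^t}(y-e_i)-\pi_{R^t}(y)\big),$$
where $\pi_r(y-e_i)=0$ if $y_i=0$. On a compact subinterval of $(0,1)$, $|V_i|\le KR_i^t$. Also $r_i\pi_r(y-e_i)=y_i\pi_r(y)$, and $r_i\sqrt{\pi_r(y)}$ is bounded in $r$. Hence both $|V_i|\pi_{R^t}(y-e_i)$ and $|V_i|\pi_{R^t}(y)$ are at most $K_y\sqrt{\pi_{R^t}(y)}$. By Jensen's inequality, their conditional expectations given $U$ are at most $K_y\sqrt{p_t(y|U)}$.

The function $\sqrt u\,|\log u|$ is bounded on $(0,1]$, and the event $\{p_t(y|U)=0\}$ does not depend on $t\in(0,1)$. Dominated convergence therefore shows that (8) has the continuous derivative $\mathbb E[\partial_tp_t(y|U)\,\iota_t(U,y)]$, and that this derivative may be split into its separate terms. Summing over $y$ and shifting the index gives
$$I_M'=\sum_i\mathbb E_t\Big[V_i\big(\chi(N+1)\iota_t(U,Y+e_i)-\chi(N)\iota_t(U,Y)\big)\Big].$$
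By (2), on $\{V_i\ne0\}$,
$$\iota_t(U,Y+e_i)-\iota_t(U,Y)=\log\big(\mathbb E[R_i|Y,U]/\hat R_i\big).$$
Finally, $\chi(k)-\chi(k+1)=M^{-1}\mathbf 1\{1\le k\le M\}$ and $\sum_iV_i=S_1-S_0$. ∎

*Proof of Theorem 1.* Take $U=X$, and put
$$W=(Y^0,Y^1),\qquad N^*=|Y^0|+|Y^1|,\qquad\eta=\min(1,N^*/M).$$
Conditional independence gives $\mathbb E\mathcal D=I(X;W)\le I(\theta^0)+I(\theta^1)$.

Attach an independent uniform time $\tau\in(0,1)$ to each of the $N^*$ photons counted in $W$. A photon of $Y^0$ is present before its time, and a photon of $Y^1$ is present after its time. Given $X$, the count vector of the photons present at time $t$ is $\mathrm{Pois}(R^t)$. Hence $I(\theta^t)\le I(X;W)<\infty$.

*Endpoints.* For $t\in\{0,1\}$,
$$I(\theta^t)-I_M(t)=\mathbb E\big[(1-\chi(|Y^t|))\,D(P_{X|Y^t}\|P_X)\big].$$
Convexity gives $D(P_{X|Y^t}\|P_X)\le\mathbb E[\mathcal D|Y^t]$, and $1-\chi(|Y^t|)\le\eta$. Therefore
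$$0\le I(\theta^t)-I_M(t)\le\mathbb E[\eta\mathcal D].\tag{9}$$

*Positive part of $\iota_t$.* For each photon, let $y$ be the count vector of the other photons present at its time $\tau$. The Mecke equation [14, Theorem 4.1] states that a Poisson process $\Pi$ with intensity $\mu$ satisfies
$$\mathbb E\sum_{z\in\Pi}f(z,\Pi-\delta_z)=\int\mathbb Ef(z,\Pi)\,\mu(dz)\qquad(f\ge0).$$
Applied conditionally on $X$, it gives
$$\int_0^1\mathbb E_t\big[(S_0+S_1)\iota_t^+(X,Y);N\le M\big]dt=\mathbb E\sum_{\text{photons}}\mathbf 1\{|y|\le M\}\,\iota_\tau^+(X,y).\tag{10}$$

The $k$th photon to arrive sees at least $k-1$ others. So does the $k$th last photon to leave. The sum therefore has at most $\min(N^*,2M+2)\le4M\eta$ terms with $|y|\le M$.

Condition on $W$ and on all the times. This fixes every pair $(\tau,y)$, and $X$ then has law $P_{X|W}$. Since $\int e^{\iota_\tau^+(x,y)}P_X(dx)\le2$, the Donsker–Varadhan inequality
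$$\int f\,dQ\le D(Q\|P)+\log\int e^fdP$$
bounds the conditional mean of each term by $\mathcal D+\log2$. Thus (10) is at most $4M\,\mathbb E[\eta(\mathcal D+\log2)]$.

*Negative part of $\iota_t$.* Let $a(s)=\mathbb P(\mathrm{Pois}(s)\le M)$ and $\beta(a)=a\log(e/a)$. By (7),
$$\mathbb E_t\big[\iota_t^-\,\mathbf 1\{N\le M\}\,\big|\,X\big]\le\int_0^\infty\min(a(S_t),e^{-v})\,dv=\beta(a(S_t)).$$
The function $\beta$ increases from $0$ to $1$ on $[0,1]$, and $a(s)\le2^Me^{-s/2}$. Hence
$$\int_0^\infty\beta(a(s))\,ds\le2M\log2+4\le6M .$$
Put $S=S_0+S_1$. The substitution $s=S_t$ gives
$$\frac1M\int_0^1\mathbb E_t\big[|S_1-S_0|\,\iota_t^-;N\le M\big]dt\le6\,\mathbb E\min(1,S/M)\le16\,\mathbb E\eta .$$
The last step uses
$$\mathbb E[\eta|X]\ge1-\mathbb E[e^{-N^*/M}|X]\ge1-e^{-S/(2M)}\ge(1-e^{-1/2})\min(1,S/M).$$

*Conclusion.* Together, the two parts give
$$\int_0^1|F_M|\,dt\le4\,\mathbb E[\eta\mathcal D]+19\,\mathbb E\eta .$$
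By Lemma 1, $\int_0^1g_M\,dt$ exists and equals $I_M(1)-I_M(0)+\int_0^1F_M\,dt$. Combining this with (9) proves (5). The bound (5) tends to zero by dominated convergence. ∎

## B Proof of Theorem 2

Take $U=C$ in Lemma 1, discarding classes of probability zero. Then $\iota_t\le\max_c\log(1/P_C(c))$. With (7), this gives $\sup_t\mathbb E_t\iota_t^2<\infty$. Dominated convergence gives $I_M(t)\to I_C(\theta^t)$ at $t=0,1$.

The assumption on the columns implies $|S_1-S_0|\le K(1+S_t)$ for all $t\in[0,1]$. Moreover,
$$s^2a(s)=\sum_{k\le M}(k+1)(k+2)\pi_s(k+2)\le6M^2 .$$
The Cauchy–Schwarz inequality now gives
$$\sup_t|F_M(t)|^2\le K\,\mathbb E\min\big(14,(1+S)^2/M^2\big)\to0 .$$
Integrating Lemma 1 completes the proof. ∎

## C Proof of Theorem 3

We first bound the estimation error uniformly over priors. The lemma is a Poisson counterpart of the Gaussian moment bounds in [15].

**Lemma 2.** *Let $Z=|\sqrt{R_i}-\sqrt{\hat R_i}|$ and $\Lambda=\log^+(R_i/\hat R_i)$, with $\Lambda=0$ when $\hat R_i=0$. For every input and every design,*
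$$\mathbb Ee^{Z^2/8}\le3,\qquad\mathbb P(\Lambda>u)\le e^{-u}.$$

*Proof.* Let $\xi=\sqrt{R_i}-\sqrt{Y_i}$. The Chernoff bound and $\ell(y,r)\ge(\sqrt y-\sqrt r)^2$ give $\mathbb P(|\xi|\ge u)\le2e^{-u^2}$. Hence $\mathbb Ee^{\xi^2/2}\le3$.

The triangle inequality in conditional $L^2$ gives $|\sqrt{\hat R_i}-\sqrt{Y_i}|\le\mathbb E[\xi^2|Y]^{1/2}$. Therefore $Z^2\le2\xi^2+2\,\mathbb E[\xi^2|Y]$, and the first claim follows from the Cauchy–Schwarz and Jensen inequalities. The second claim is Markov's inequality. ∎

*Proof of Theorem 3.* In this section write $V=X_j$, $R=R_i$ and $G=G_{ij}$. A superscript $t$ refers to the design with $\Phi_{ij}$ replaced by $\Phi_{ij}+t$. Couple the outputs by setting $Y_i^t=\Pi(R+tV)$ for a unit-rate Poisson process $\Pi$, and keep the other counts fixed.

The outputs at $t$ and $t'$ differ by a count $P\sim\mathrm{Pois}(|t-t'|V)$. Thus their mutual informations differ by at most the entropy $H(P)$. This entropy is finite because $\mathbb E\log(1+P)<\infty$. So $I$ is finite for all admissible $t$.

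*Type (a).* Locally in $t$ we have $V\le KR^t$. We suppress $t$ in the following bounds.

If $R\le4\hat R$, then $|\log(R/\hat R)|\le4Z/\sqrt R$. Otherwise $Z\ge\sqrt R/2$, so $V\le KZ^2$. Hence
$$|G|\le K\sqrt V\,Z+KZ^2\Lambda\le K\psi(V)+KZe^{Z^2/32}+KZ^2\Lambda .$$
The second inequality follows by separating the cases $Z^2\le16\log(e+V)$ and $Z^2>16\log(e+V)$.

*Type (b).* Here $R,\hat R\ge\lambda_i$. The same separation gives
$$|G|\le2V\log(1+Z/\sqrt{\lambda_i})\le K\psi(V)+2e^{Z^2/16}\log(1+Z/\sqrt{\lambda_i}).\tag{11}$$

*Conclusion for (a) and (b).* By Lemma 2, the terms other than $K\psi(V)$ are bounded in $L^{3/2}$, uniformly in $t$. So $G^t$ is locally uniformly integrable.

For fixed $t_0$, almost surely $Y^t=Y^{t_0}$ for all $t$ near $t_0$. By (2), $\hat R^t(y)$ is continuous at $t_0$ whenever $p_{t_0}(y)>0$. Hence $G^t\to G^{t_0}$ almost surely, and $\mathbb EG^t$ is continuous.

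Uniform integrability also gives $\Gamma^M_{ij}\to\mathbb EG^t$, locally uniformly in $t$. Theorem 1 then shows that increments of $I$ are integrals of $\mathbb EG^t$, which is the claim.

For classification, $G^C_{ij}$ is the difference of $G$ and the same quantity computed within the class $C$. The preceding bounds apply to each class. Use Theorem 2 on intervals where the entry is positive, and the continuity of $I_C$ where it is zero.

*Type (c).* For $t>0$ the entry has type (a), so $I'(t)=\mathbb EG^t$. Since $\mathbb EV<\infty$, we have $H(P)\to0$ as $|t-t'|\to0$, and $I$ is continuous at $0$. By the mean value theorem, it suffices to compute $\lim_{t\downarrow0}\mathbb EG^t$.

Let $Y=Y^0$, $\hat V=\mathbb E[V|Y]$ and $\omega_t=1/\mathbb E[e^{-tV}|Y]$. On $\{Y_i=0\}$,
$$\hat R^t(Y)=\omega_t\,\mathbb E\big[(R+tV)e^{-tV}\,\big|\,Y\big].\tag{12}$$
On $\{\hat R=0\}$ we have $R=0$ and $Y_i=0$ almost surely, so (12) gives $G^t\to V\log(V/\hat V)$. On $\{\hat R>0\}$ we have $G^t\to V\log(R/\hat R)$. Call the almost sure limit $G^*$. It is the integrand in (6).

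The positive parts are uniformly integrable by Lemma 2, since
$$V\Lambda^t\le2V\log(e+V)+\Lambda^te^{\Lambda^t/2}.\tag{13}$$
If $\mathbb E(G^*)^-=\infty$, Fatou's lemma gives $\mathbb EG^t\to-\infty$, as required. Assume therefore that $\mathbb E(G^*)^-<\infty$. We show that the negative parts are uniformly integrable.

On $\{Y_i^t\ge1\}$,
$$(G^t)^-\le2V\log(1+Z^t)+VB_t,\qquad B_t=\mathbf 1\{Y_i^t\ge1\}\log(1+1/R^t).$$
The first term is handled as in (11). For the second, $\mathbb E[B_t^2|X]\le R^t\log^2(1+1/R^t)\le1$. Hence
$$\mathbb E[VB_t;VB_t>k]\le\mathbb E[V\min(1,V/k)]\to0\qquad(k\to\infty),$$
uniformly in $t$.

On $\{Y_i^t=0\}$ we have $Y^t=Y$. By (12), when $V>0$,
$$\frac{\hat R^t}{R^t}\le\omega_t\,\frac{\hat R+t\hat V}{R+tV}\le\omega_t\max\Big(\frac{\hat R}R,\frac{\hat V}V\Big),$$
where the first entry of the maximum is omitted if $\hat R=0$. Thus
$$(G^t)^-\le(G^*)^-+\hat V+V\log^+\big(\omega_t\mathbf 1\{Y^t=Y\}\big).$$
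The variable $\omega_t\mathbf 1\{Y^t=Y\}$ has mean one, so the last term is handled as in (13). Therefore $\mathbb EG^t\to\mathbb EG^*$. ∎

## D Proof of Theorem 4

Write $V=X_1$, and let $I(t)$ be the mutual information after $\Phi_{11}$ is increased by $t$.

*Type (c).* Take $\theta=0$, and put $\mu_k=\mathbb E[V|V\le k]$. Conditioning on $\mathbf 1\{V\le k\}$ and applying (6) to the bounded part gives
$$\liminf_{t\downarrow0}I(t)/t\ge\mathbb E[\ell(V,\mu_k);V\le k].$$
By Fatou's lemma the right side tends to infinity with $k$, whether $\mathbb EV$ is finite or not.

*Construction for types (a) and (b).* We place the large values of $V$ at rates slightly above much more probable rates $r_k$, so that the conditional mean underestimates them. Use the following designs and sequences.

| Type | $(\Phi,\lambda)$ | $r_k$ | $h_k$ | $v_k$ |
|---|---|---|---|---|
| (a) | $((1,1),0)$ | $4^k$ | $2^k\sqrt k/4$ | $4^k$ |
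| (b) | $((0,1),1)$ | $2^{4^k}$ | $r_k^2$ | $\exp(r_{k+2})$ |

Put $\gamma_k=\log(1+h_k/r_k)$ and $E_k=\{v_{k-1}<V\le v_k\}$ for $k\ge2$. On $E_k$, the quantity $\gamma_kV$ is within constant factors of $\psi(V)$. Hence $\sum_k\gamma_k\mathbb E[V;E_k]=\infty$.

Using an independent coin of bias at most $1/2$, choose $A_k\subset E_k$ with
$$b_k:=\gamma_k\mathbb E[V;A_k]=\min\big(1,\tfrac12\gamma_k\mathbb E[V;E_k]\big).$$
Then $\sum_kb_k=\infty$, and $q_k:=\mathbb P(A_k)\le1/(\gamma_kv_{k-1})$. This is at most $K2^{-k}$ for type (a), and at most $e^{-r_{k+1}}$ for type (b).

On $A_k$ set $R=r_k+h_k$. Outside $\bigcup_kA_k$ set $R=r_{J+J'}$, where $J$ and $J'$ are defined as follows.

- Choose integers $n_1<n_2<\cdots$ with $\mathbb P(V^2>r_{n_l})\le2^{-l}$, and let $J$ be the least $n_l$ with $V^2\le r_{n_l}$.
- Let $J'\ge1$ be independent of everything else, with $\mathbb P(J'=k)$ proportional to $k^{-2}$.

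Then $R$ has finite entropy, and $w_k:=\mathbb P(R=r_k)\ge1/(Kk^2)$ for large $k$.

Set $X_2=R-V$ for type (a) and $X_2=R-1$ for type (b). In both cases $X_2\ge0$, the output is $Y^t\sim\mathrm{Pois}(R+tV)$, and $I(0)\le H(R)<\infty$. The events $A_k=\{R=r_k+h_k\}$ are determined by $X$.

*A variational bound.* Let $p$, $\hat R(y)$ and $\iota$ refer to $t=0$. Put
$$\delta(X,y)=\log\big(R/\hat R(y)\big),\qquad d(X)=D(\pi_R\|p).$$
For fixed $X$, $|\iota(X,y)|$ grows at most quadratically in $y$. Differentiating the Poisson series and using (2) gives
$$\mathbb E[\iota(X,Y^t)|X]=d(X)+\int_0^tV\,\mathbb E[\delta(X,Y^s)|X]\,ds .$$

For a large $k_0$, to be fixed below, let
$$B=\bigcup_{k\ge k_0}\big(A_k\cap\{tV>h_k\}\big).$$
The Barber–Agakov bound [16] states that $I(X;Y)\ge\mathbb E\log q(X,Y)$ whenever $q\ge0$ and $\int q(x,y)P_X(dx)\le1$ for all $y$. Take $q=\mathbb P(B^c)e^\iota\mathbf 1_{B^c}+\mathbf 1_B$. Since $\mathbb P(B^c)\log\mathbb P(B^c)\ge-\mathbb P(B)$, we obtain
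$$I(t)-I(0)\ge\int_0^t\mathbb E\big[V\,\mathbb E[\delta(X,Y^s)|X];B^c\big]ds-\mathbb E[1+d(X);B].\tag{14}$$

We estimate the right side in three parts. We use the following consequence of the Cauchy–Schwarz inequality, valid for $f\ge0$:
$$\mathbb E_{\pi_\rho}f\le e^{(\rho-r)^2/(2r)}\big(\mathbb E_{\pi_r}f^2\big)^{1/2}.\tag{15}$$

*(i) The events $A_k\cap B^c$ with $k\ge k_0$.* Write $r=r_k$, $h=h_k$ and $u(y)=(\hat R(y)-r)_+$. Jensen's inequality gives
$$w_k\,\mathbb E_{\pi_r}u^2\le\sum_{r'>r}(r'-r)^2\sum_y\frac{w_k\pi_r(y)\,\mathbb P(R=r')\,\pi_{r'}(y)}{p(y)},$$
where $r'$ ranges over the support of $R$.

For $r'=r+h$, the inner sum is at most $q_k$. Every other $r'$ satisfies $r'\ge r_{k+1}\ge4r$. For these the inner sum is at most
$$\sum_y\sqrt{\pi_r(y)\pi_{r'}(y)}=e^{-(\sqrt{r'}-\sqrt r)^2/2}\le e^{-r'/8}.$$
On $A_k\cap B^c$ the rate $\rho=R+sV$ lies in $[r+h,r+2h]$. So (15) yields
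$$\mathbb E_{\pi_\rho}u\le Kk\,e^{2h^2/r}\big(h\sqrt{q_k}+e^{-r_{k+1}/20}\big).$$

For type (a), $2h^2/r=k/8$, so this bound is $o(h)$, while $r\gamma_k\sim h$. For type (b), $2h^2/r=2r^3$ and $r_{k+1}=r^4$, so the bound is $o(1)$. We can therefore fix $k_0$ such that the bound is at most $r\gamma_k/2$ for all $k\ge k_0$. Jensen's inequality then gives
$$\mathbb E[\delta(X,Y^s)|X]\ge\gamma_k-\log(1+\gamma_k/2)\ge\gamma_k/2 .$$

*(ii) The complement of $\bigcup_{k\ge k_0}A_k$.* Here $V^2\le KR$. Therefore
$$V\delta^-(X,y)\le K\big|\sqrt R-\sqrt{\hat R(y)}\big| .$$
By (15) and Lemma 2, this set contributes at least $-K$ to the integrand in (14), uniformly in $s\le1$.

*(iii) The event $B$.* On $A_k$ with $k\ge k_0$,
$$1+d(X)\le1+\ell(r_k+h_k,r_k)+\log(1/w_k)\le Kh_k\gamma_k .$$
Markov's inequality and the bound on $q_k$ give
$$h_k\gamma_k\,\mathbb P(A_k\cap\{tV>h_k\})\le\min(t,\,h_k/v_{k-1}).$$
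The left side vanishes unless $t>h_k/v_k$. Let $k_1\ge k_0$ be the first index with this property. For both types,
$$\sum_{k\ge k_1+2}h_k/v_{k-1}\le Kh_{k_1}/v_{k_1}\le Kt .$$
The two remaining terms contribute at most $2t$. Hence $\mathbb E[1+d(X);B]\le Kt$.

Substituting (i)–(iii) into (14) gives
$$\frac{I(t)-I(0)}t\ge\frac12\sum_{k\ge k_0}\gamma_k\,\mathbb E\big[V;A_k\cap\{tV\le h_k\}\big]-K .$$
As $t\downarrow0$, the sum increases to $\sum_{k\ge k_0}b_k=\infty$. ∎

## E Proof of Theorem 5

Keep $\lambda$ fixed. All constants below are uniform over a small neighborhood of $\Phi$. On this neighborhood $X=B(R-\lambda)$ for a bounded matrix $B=B(\Phi)$. Put
$$\bar Y_i=Y_i+1,\qquad\tilde X=B(\bar Y-\lambda),\qquad Q=\frac{\|R-\bar Y\|^2}{\min_i\bar Y_i}.$$
Then $\|X-\tilde X\|\le K\|R-\bar Y\|$.

Standard Poisson moments give
$$\mathbb E\big[\|R-\bar Y\|^8\,\big|\,X\big]\le K(1+|R|)^4,\qquad\mathbb E\big[\bar Y_i^{-4}\,\big|\,X\big]\le K(1+R_i)^{-4}.$$
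Positivity of $\Phi$ gives $1+|R|\le K(1+R_i)$ for every $i$. Hence $\mathbb EQ^2\le K$ by the Cauchy–Schwarz inequality.

*Finiteness.* Let $\Phi'\ge\Phi/2$ be a nearby matrix, with rates $R'$ and a conditionally independent output $Y'$. Define
$$\tilde R_i=\max\big((\Phi'\tilde X+\lambda)_i,\ \bar Y_i/2\big).$$
Since $R_i'=\max(R_i',R_i/2)$, we have $|R_i'-\tilde R_i|\le K\|R-\bar Y\|$. Therefore
$$I(X;Y')\le I(X;Y)+I(X;Y'|Y)\le I(\theta)+\sum_i\mathbb E\,\ell(R_i',\tilde R_i)\le I(\theta)+K\,\mathbb EQ<\infty .$$

*The gradient.* Let $\rho=X_j/R_i\in[0,K]$, with $\rho=0$ when $R_i=0$. Then
$$G_{ij}=\rho\,\ell(R_i,\hat R_i)+\rho\,(R_i-\hat R_i).$$
The conditional mean of the first term is at most $K\,\mathbb E[\ell(R_i,\bar Y_i)|Y]\le K\,\mathbb E[Q|Y]$.

In the second term we may subtract the $Y$-measurable quantity $\tilde X_j/\bar Y_i$ from $\rho$ without changing the conditional mean. We have
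$$\Big|\rho-\frac{\tilde X_j}{\bar Y_i}\Big|=\frac{|\rho(\bar Y_i-R_i)+X_j-\tilde X_j|}{\bar Y_i}\le\frac{K\|R-\bar Y\|}{\bar Y_i}.$$
The conditional Cauchy–Schwarz inequality now gives $|\mathbb E[G_{ij}|Y]|\le K\,\mathbb E[Q|Y]$.

Thus $\mathbb E[G_{ij}|Y]$ is bounded in $L^2$, locally uniformly in $\Phi$. The total count is locally uniformly tight. So $\Gamma^M_{ij}$ converges locally uniformly to the stated series, which converges absolutely. Each $\Gamma^M_{ij}$ is continuous by bounded convergence and (2), so the limit is continuous. Theorem 1 identifies it as the gradient. ∎

## F Proof of Proposition 1

The construction superposes oscillations on separated scales, in the manner of Weierstrass.

Let $\kappa\ge1$ have probabilities $w_k$ proportional to $2^{-k^2}$, and put $q_k=4^{k^2}$. Given $\kappa=k$, let $U$ be uniform on $\{1,\dots,8q_k\}^2$. Set $X=a_\kappa U$, where the scales $a_k>0$ are chosen inductively, starting from $a_1=1$. The pair $(\kappa,U)$ has finite entropy, and $I(t):=I(X;Y)=I(\kappa,U;Y)$.

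Let $I^{[k]}(t)$ be the mutual information under the law conditioned on $\kappa\le k$. It is continuous in $t$ and depends only on $a_1,\dots,a_k$. Apply the chain rule to $\mathbf 1\{\kappa>k\}$, and bound the resulting informations by entropies. Whatever the scales, this gives
$$\sup_t|I(t)-I^{[k]}(t)|=O(k^2w_{k+1})=o(w_k).\tag{16}$$

Fix $a_1,\dots,a_{k-1}$ and $t\in(0,1)$, and let $w=\mathbb P(\kappa=k|\kappa\le k)\ge w_k$. Conditionally on $\kappa\le k$, the ratio $Y/a_k$ converges in probability to $\mathbf 1\{\kappa=k\}(U_1+tU_2)$ as $a_k\to\infty$. This limit takes finitely many values, so Fano's inequality gives
$$I^{[k]}(t)\to h_2(w)+(1-w)I^{[k-1]}(t)+w\,H(U_1+tU_2\mid\kappa=k),$$
where $h_2$ is the binary entropy.

For irrational $t$, the last entropy equals $\log(64q_k^2)$. For $t=l/q_k$ with $1\le l<q_k$, it is at most $\log(16q_k^2)$, because $q_kU_1+lU_2$ is a positive integer not exceeding $16q_k^2$.

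For each such $l$, choose an irrational $t_l\in(0,1)$ within $1/q_k$ of $l/q_k$ such that
$$|I^{[k-1]}(t_l)-I^{[k-1]}(l/q_k)|<w_k/4 .$$
Since $\log4-1/4>1$, we can take $a_k$ so large that $I^{[k]}(t_l)-I^{[k]}(l/q_k)\ge w_k$ for all these $l$. By (16),
$$I(t_l)-I(l/q_k)\ge w_k/2$$
for all large $k$.

Every $t\in(0,1)$ lies within $2/q_k$ of both points of one such pair. If $I$ were differentiable at $t$, the difference above would be $O(1/q_k)$. This contradicts $w_kq_k\to\infty$. ∎
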